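# Jeffreys priors for overfitted mixtures: emptying, merging and asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of a Gaussian mixture with too many components, all weights, means and covariances being unknown, under the joint Jeffreys prior truncated to a compact set. If the truncation leaves room for twice the true covariances, the posterior empties all superfluous components and recovers the others at rate $\sqrt{\log\log n/n}$. This holds in every dimension and for every number of components. For every univariate mixture, and for multivariate mixtures with a largest covariance, the superfluous weights are then $o(n^{-1/2})$, and the remaining parameters obey the same Bernstein–von Mises theorem as if the number of components were known. The factor two is sharp. Below it, in dimension at least three and with at least two superfluous components, the posterior splits a true component with a probability that does not vanish.

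**Keywords:** Jeffreys prior, Gaussian mixture, overfitting, weak identifiability, Bernstein–von Mises theorem.

## 1. Introduction

The number of components of a Gaussian mixture on $\mathbb R^d$,

$$
g_\theta=\sum_{i=1}^k p_i\,\varphi_{\xi_i},\qquad \xi_i=(\mu_i,\Sigma_i),\qquad \sum_{i=1}^kp_i=1, \tag{1}
$$

is rarely known, and it is common to fit a value $k$ above the true one, $k_0$. The surplus can then be absorbed in two ways: some weights can vanish, or several components can merge around a true one. The likelihood allows both, so the prior decides. Only the first outcome leaves the components interpretable.

Grazian and Robert (2015) asked whether the Jeffreys prior can serve as a default in (1). They found it to produce improper posteriors, as do the independent improper priors for which Diebolt and Robert (1994) and Wasserman (2000) devised corrections. In the published version (Grazian and Robert, 2018), they argued that the Jeffreys prior of the weights, conditional on the other parameters, is conservative in the number of components, and they supported this by simulation. Truncating the parameter space removes the impropriety. It leaves open whether the joint Jeffreys prior, which involves no Dirichlet hyperparameter, gives sound inference.

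The reference result on overfitting is due to Rousseau and Mengersen (2011). Under an identifiability condition on derivatives up to order two, they show that a Dirichlet prior with small enough parameters drives the superfluous weights below $n^{-1/2+\epsilon}$. With unknown covariances, the heat equation makes these derivatives linearly dependent. Merging components then cancel to high order, and the known rates for likelihood and moment estimators deteriorate with $k-k_0$ (Ho and Nguyen, 2016; Nguyen et al., 2026). The recent limit laws for maximum likelihood (Le et al., 2026) and for variational approximations (Pham et al., 2026) assume second-order identifiability. Nearly parametric rates are available when the prior gives positive mass to the $k_0$-component model (Guha et al., 2021), which the Jeffreys prior does not.

The closest result on the Jeffreys prior itself is that of Watanabe (2000), who found that it gives the marginal likelihood of singular analytic models the form of BIC. This does not locate the posterior. We shall see that emptying and merging can both contribute at exactly the BIC order, so that no comparison of powers of $n$ can separate them.

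We show that the choice is made by a logarithmic factor. A component of small weight whose covariance is close to twice a true one can perturb the tails in many nearly orthogonal ways. Such components carry a diverging amount of Jeffreys mass, and they absorb the whole surplus. The posterior therefore empties the superfluous components under every sufficiently large truncation (Theorem 3.1). In the univariate setting of Grazian and Robert, overfitting then costs nothing to first order, and the limit law depends neither on $k$ nor on the truncation (Theorem 3.2).

Section 2 describes the prior. Section 3 studies its mass near the true density and proves these two theorems. Section 4 shows that they fail when covariances are kept below twice the true ones. Section 5 concludes.

## 2. Jeffreys priors for overfitted mixture models

Let $K$ be a compact set of pairs $\xi=(\mu,\Sigma)$ with $\Sigma\succ0$, and let $\Theta$ be the product of the simplex and $K^k$. The data $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. from

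$$
g_0=\sum_{a=1}^{k_0}p_a^0\varphi_{\xi_a^0},\qquad k_0<k,
$$

where the weights are positive and the $\xi_a^0$ are distinct interior points of $K$. The prior density on $\Theta$ is proportional to $J(\theta)=\det I(\theta)^{1/2}$, with $I$ the Fisher information of (1). The posterior is $\Pi(\cdot\mid\mathbf X)$.

We call $K$ **wide** if every $(\mu_a^0,2\Sigma_a^0)$ is interior to $K$. We call it **narrow** if every $(\mu,\Sigma)\in K$ satisfies $\Sigma\prec2\Sigma_a^0$ for some $a$. All sufficiently large truncations are wide. When $d=1$ and $K$ is a rectangle, $K$ is wide or narrow according as its largest variance is above or below twice the largest true variance.

Along a generic ray, the ratio of two distinct Gaussian densities tends to $0$ or $\infty$ at least exponentially fast, uniformly over neighbouring rays. This has two consequences. First, nonzero polynomial multiples of distinct Gaussian densities are linearly independent. Second, one true component dominates the others in some cone. The Jeffreys prior is equivariant under affine maps of the data, so we may and do assume that $\xi_1^0=(0,I)$ and, with $\varphi=\varphi_{(0,I)}$,

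$$
g_0\ge c\varphi\ \text{ everywhere},\qquad g_0\le C\varphi\ \text{ on an open cone around the positive first axis}. \tag{2}
$$

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is large. We set

$$
N=\tfrac12(d+1)(d+2),\qquad D=kN-1,\qquad L=\log n,\qquad \varepsilon_n=n^{-1/2}.
$$

We write $T(x)$ for the family of the $N$ monomials of degree at most two.

The volume of a finite family in a Hilbert space is the square root of its Gram determinant. The conditional volume $\mathrm{Vol}(F\mid E)$ is the volume of the projection of $F$ on $E^\perp$. Both increase with the norm, and

$$
\mathrm{Vol}(E,F)=\mathrm{Vol}(E)\,\mathrm{Vol}(F\mid E)\le \mathrm{Vol}(E)\,\mathrm{Vol}(F). \tag{3}
$$

Let $\Omega=\{|x|^2\le bL\}$, and let $\mathrm{Vol}_g$ denote volume in $\mathbb L^2(\Omega,dx/g)$.

**Lemma 2.1.** *The function $J$ is bounded and almost everywhere positive. There is a continuous positive function $m$ such that, if $b$ is large enough,*

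$$
J_n(\theta)=\prod_{i=1}^k m(\xi_i)p_i^{N-1}\cdot \mathrm{Vol}_{g_\theta}(\varphi_{\xi_i}T:i\le k) \tag{4}
$$

*satisfies $0\le J-J_n\le Cn^{-kN}$.*

*Proof.* By definition, $J$ is the volume in $\mathbb L^2(\mathbb R^d,dx/g_\theta)$ of the $D$ partial derivatives of $g_\theta$. The function $g_\theta$ has norm one and is orthogonal to them. Adjoining it and making a unimodular change of basis shows that $J$ is the volume of the $kN$ functions $\varphi_{\xi_i}$, $p_i\partial_\xi\varphi_{\xi_i}$. The polynomials $(1,\partial_\xi\log\varphi_\xi)$ form a basis of the span of $T$. Hence $J$ is given by (4) with $\mathbb R^d$ in place of $\Omega$, and it is positive when the $p_i$ are positive and the $\xi_i$ distinct.

Equivalently, $J=\prod_i m(\xi_i)p_i^{N/2-1}\det\Gamma^{1/2}$, where $\Gamma$ is the Gram matrix of the $\sqrt{p_i}\varphi_{\xi_i}T$ and $N\geq3$. The integrands defining $\Gamma$ are bounded by $C(1+|x|^4)\bar\varphi$, where $\bar\varphi=\sup_{\xi\in K}\varphi_\xi\le Ce^{-c|x|^2}$. So $\Gamma$ is bounded, and restriction to $\Omega$ changes it by $O(n^{-cb})$. ∎

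We fix such a $b\ge3$, large enough that also $\int_{\Omega^c}\bar\varphi\le n^{-2}$. Let $\Pi_n=J_n\,d\theta$, let $h(g,g')=\|\sqrt g-\sqrt{g'}\|_2$, and let $B(\varepsilon)=\{\theta\in\Theta:h(g_\theta,g_0)\le\varepsilon\}$.

It is convenient to drop the constraint $\sum p_i=1$. Formula (4) then defines a measure $\nu=J_n\,dp\,d\xi$, and we write $\tilde B(\varepsilon)$ for the Hellinger ball in this larger space. For $A\subset\Theta$, put $A^t=\{(sp,\xi):(p,\xi)\in A,\ |s-1|\le t\}$. Since $J_n$ is homogeneous in $p$, for small $t$ and $\varepsilon$,

$$
\nu(A^t)\asymp t\,\Pi_n(A),\qquad B(\varepsilon)^t\subset\tilde B(\varepsilon+t),\qquad \tilde B(\varepsilon)\subset B(2\varepsilon)^{3\varepsilon}. \tag{5}
$$

## 3. Emptying for prior and posterior distributions

### 3.1 The Jeffreys prior near the true density

#### 3.1.1 Colliding components

Colliding Gaussians can cancel to high order, but finitely many moments control the result. The proof uses the Bautin ideal method for Taylor domination; see Yomdin (2014). Let $\psi_\alpha$ be the orthonormal Hermite polynomials for $\varphi$.

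**Lemma 3.1.** *Fix an integer $M$ and $\eta\in(0,1/4)$. Let $F=\sum_{i\le M}w_i\varphi_{\xi_i}$ with real $w_i$, $|\mu_i|\le\rho$ and $\|\Sigma_i-I\|\le\rho^2$, and let $c_\alpha=\int F\psi_\alpha$. If $\rho$ is small enough, then*

$$
|c_\alpha|\le C2^{-|\alpha|}\|F\|_1,\qquad |F(x)|\le C\|F\|_1\,\varphi(x)e^{\eta|x|^2}. \tag{6}
$$

*Any $\mathbb L^1$-bounded sequence of such functions with $\rho\to0$ has a subsequence converging in $\mathbb L^1$ to a polynomial multiple of $\varphi$.*

*Proof.* With $S_i=\Sigma_i-I$,

$$
c_\alpha=\sqrt{\alpha!}\;[t^\alpha]\sum_iw_i\exp(t\cdot\mu_i+t^\top S_it/2).
$$

This is a polynomial in $z=(w,\mu,S)$ of degree at most $|\alpha|+1$, with nonnegative coefficients. Evaluating the generating function at $z=(1,\dots,1)$ and $t=\sqrt{|\alpha|}(1,\dots,1)$ shows that these coefficients sum to at most $C^{|\alpha|+1}$.

Take a monic lexicographic Gröbner basis $(f_j)$ of the ideal generated by all the $c_\alpha$. For some $r$, each $f_j$ is a polynomial combination of the $c_\beta$ with $|\beta|\le r$. Define $\|\sum a_ez^e\|=\sum|a_e|R^e$, with radii $R_1\gg R_2\gg\dots\gg1$ chosen so that the nonleading part of each $f_j$ has at most half the norm of its leading monomial.

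Divide $c_\alpha$ by the basis. A step that removes a term of norm $t$ lowers the norm of the remainder by at least $t/2$, and the final remainder is zero. The quotients therefore have total norm at most $2\|c_\alpha\|\le C^{|\alpha|+1}$. On the unit cube, this gives $|c_\alpha|\le C^{|\alpha|+1}c_*$, where $c_*=\max_{|\beta|\le r}|c_\beta|$.

Now $c_\alpha$ is linear in $w$, and it is homogeneous of degree $|\alpha|$ when $\mu$ and $S$ have degrees one and two. Rescaling gives

$$
|c_\alpha|\le C^{|\alpha|+1}\rho^{|\alpha|-r}c_*\qquad(|\alpha|>r).
$$

Mehler's formula $\sum_\alpha \eta^{|\alpha|}\psi_\alpha(x)^2=(1-\eta^2)^{-d/2}e^{\eta|x|^2/(1+\eta)}$ gives $|\psi_\alpha|\le C\eta^{-|\alpha|/2}e^{\eta|x|^2}$. For small $\rho$, the expansion $F=\varphi\sum c_\alpha\psi_\alpha$ thus satisfies

$$
\Big|F-\varphi\sum_{|\alpha|\le r}c_\alpha\psi_\alpha\Big|\le C\rho\,c_*\,\varphi e^{\eta|x|^2}.
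$$

The subtracted term has $\mathbb L^1$ norm at least $c\,c_*$. Hence $c_*\le C\|F\|_1$ for small $\rho$, and all the claims follow. ∎

By an affine change of variables, the lemma holds around any Gaussian.

**Lemma 3.2.** *Fix $M$ and disjoint compact parameter sets $A_1,\dots,A_s$. If $F_j$ is a sum of at most $M$ terms $P\varphi_\xi$ with $\xi\in A_j$ and $\deg P\le2$, then*

$$
\int_{|x|\le1}\Big|\sum_jF_j\Big|\ge c\sum_j\|F_j\|_1 .
$$

*Proof.* By finite differences, $P\varphi_\xi$ is an $\mathbb L^1$ limit of combinations of $N$ Gaussians with parameters tending to $\xi$. After enlarging $M$, and the $A_j$ slightly, we may therefore take every $P$ constant.

Suppose the ratio of the left side to $\sum_j\|F_j\|_1$ tends to zero along a sequence. Pass to a subsequence along which all parameters converge, and group the terms according to their limit $\zeta$ into sums $F_\zeta$. Normalize so that $\sum_\zeta\|F_\zeta\|_1=1$. Then $\sum_j\|F_j\|_1\le1$, so the left side tends to zero.

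By Lemma 3.1, along a further subsequence, $F_\zeta\to P_\zeta\varphi_\zeta$ for polynomials $P_\zeta$ that are not all zero. The sum of these limits vanishes on the unit ball, hence everywhere. This contradicts linear independence. ∎

#### 3.1.2 Hellinger balls

Let $U_a\subset K$ be disjoint closed balls of radius $\delta$ around the $\xi_a^0$, and let $U$ be their union. We take $\delta$ so small that Lemma 3.1 applies on each $U_a$, with $M=k+1$ and with the factor $e^{|x|^2/(20b)}$ in (6). By (2), the point $(0,2I)$ is not a true parameter, so we may also assume $(0,2I)\notin U$.

A component is called *inner* if $\xi_i\in U$ and *outer* otherwise. Write $g_\theta=f+G$ for the corresponding decomposition, and put

$$
F_a=\sum_{\xi_i\in U_a}p_i\varphi_{\xi_i}-p_a^0\varphi_{\xi_a^0},\qquad H(G)^2=\int_\Omega\frac{G^2}{g_0+G}.
$$

On nonnegative functions, $H$ is increasing and subadditive, and $H(tG)\le\sqrt t\,H(G)$ for $t\le1$. Comparing both $f+G$ and $g_0$ with $g_0+G$ gives

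$$
h(f+G,g_0)\le h(f,g_0)+H(G)+C/n. \tag{7}
$$

**Lemma 3.3.** *Let $\varepsilon\le4n^{-1/3}$. On $\tilde B(\varepsilon)$, every $U_a$ contains a component, $\frac12g_0\le f\le2g_0$ on $\Omega$, and*

$$
\|G\|_1+H(G)+\sum_a\|F_a\|_1\le C\varepsilon .
$$

*Proof.* We have $\|g_\theta-g_0\|_1\le3\varepsilon$. Among the $k+1$ intervals $\big(\frac{j\delta}{k+2},\frac{(j+1)\delta}{k+2}\big)$, $1\le j\le k+1$, one contains none of the distances $\min_a|\xi_i-\xi_a^0|$. Apply Lemma 3.2 to $g_\theta-g_0$, using the $k_0$ balls inside this gap and the part of $K$ beyond it. The terms beyond the gap are positive, so their total weight is at most $C\varepsilon$. The bounds on $\|G\|_1$ and $\|F_a\|_1$ follow.

By (6), $|f/g_0-1|\le C\varepsilon n^{1/20}=o(1)$ on $\Omega$, and $h(f,g_0)\le\|f-g_0\|_{\mathbb L^2(1/g_0)}\le C\varepsilon$. Thus $h(f+G,f)\le C\varepsilon$. Since $\sqrt{f+G}-\sqrt f\ge G/(2\sqrt{f+G})$, this bounds $H(G)$. ∎

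The volume available to a single outer component in a set $Y$ is

$$
v(Y)=\int_Yp^{N-1}\,\mathrm{Vol}_{g_0+p\varphi_\xi}(\varphi_\xi T)\,dp\,d\xi .
$$

We set $\lambda=1$ if $K$ is narrow and $\lambda=L$ otherwise.

**Lemma 3.4.**

1. *For $j$ components in $U_a$,*
$$
\int_{\|F_a\|_1\le\varepsilon}\ \prod_{i\le j}p_i^{N-1}\,\mathrm{Vol}_{g_0}(\varphi_{\xi_i}T:i\le j)\,dp\,d\xi\le C\varepsilon^{jN}.
$$
2. *For $\varepsilon_n\le\varepsilon\le n^{-1/3}$, we have $\Pi_n(B(2\varepsilon))\le C\lambda^C\varepsilon^D$.*
3. *For the same $\varepsilon$, the ball $B(2\varepsilon)$ is covered by $C\lambda^C$ sets of Hellinger diameter at most $\varepsilon/2$.*

*Proof.* (1) Up to a constant, the integrand is at most the volume of the partial derivatives of $F_a$ in $\mathbb L^2(\mathbb R^d,dx/\varphi_{\xi_a^0})$. By Parseval and Cauchy–Binet, that volume is at most $\sum_I|\mathrm{Jac}(c_\alpha)_{\alpha\in I}|$, the sum being over sets $I$ of $jN$ indices.

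By Bézout's theorem, the polynomial map $(c_\alpha)_{\alpha\in I}$ has at most $\prod_{\alpha\in I}(|\alpha|+1)$ nondegenerate preimages of any point. By (6), its image lies in a box with sides $C2^{-|\alpha|}\varepsilon$. The area formula therefore bounds the integral by

$$
C\Big(\varepsilon\sum_\alpha(|\alpha|+1)2^{-|\alpha|}\Big)^{jN}.
$$

(2) Since $|T|\le CL$ on $\Omega$, the integrand of $v$ is at most $CL^NH(p\varphi_\xi)^N/p$. Using $H(tG)\le\sqrt tH(G)$ to integrate in $p$, we get

$$
v\{p\le2,\ H(p\varphi_\xi)\le C\varepsilon\}\le CL^N\varepsilon^N .
$$

If $K$ is narrow, compactness gives $\varphi_\xi^2/g_0\le Ce^{-c|x|^2}$ on $K$, and so $v\{p\le C\varepsilon\}\le C\varepsilon^N$.

Split (4) by (3) into one block for each $U_a$ and one for each outer component. Lemma 3.3 and part (1) give $\nu(\tilde B(3\varepsilon))\le C\lambda^{kN}\varepsilon^{kN}$. Now use (5).

(3) The contribution of $\Omega^c$ to Hellinger distances is $O(1/n)$. By (6), the functions $(f-g_0)/\varepsilon$ lie in a fixed compact subset of $\mathbb L^2(1/g_0)$, so boundedly many cells suffice for $f$. If $K$ is narrow, the same holds for $G/\varepsilon$.

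Otherwise, deleting the outer components of weight below $n^{-2}$ costs $O(1/n)$. For the others, partition $(\log p_i,\xi_i)$ into cells of side $L^{-2}$. There are at most $L^C$ cells. Within one of them, $|G-G'|\le CG/L$ on $\Omega$, which costs $O(H(G)/L)=o(\varepsilon)$. ∎

Local entropy bounds like part (3) were obtained for location mixtures by Gassiat and van Handel (2014).

#### 3.1.3 Components with twice the true covariance

By Lemma 3.4(1), each component placed near a true one contributes at most $C\varepsilon^N$ to the volume. We now find places where it contributes much more. The use of many nearly orthogonal scores goes back to Hartigan (1985), and the variance ratio two is a familiar threshold in mixture detection (Cai et al., 2011).

Let $\Omega'=\{|x|\le L^{1/4}\}$, and let $\mathrm{Vol}'$ denote volume in $\mathbb L^2(\Omega',dx/g_0)$. On $\Omega'$ we have $g_0\ge e^{-C\sqrt L}$, so components of weight $O(n^{-1/3})$ are $o(g_0)$ there.

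**Lemma 3.5.** *Let $K$ be wide. There are a set $Z\subset(0,\varepsilon_n]\times(K\setminus U)$ and a function $e\ge0$ with $\int e\le n^{-1}\exp(-cL^{1/4})$ such that:*

1. *for $(p,\xi)\in Z$, we have $H(p\varphi_\xi)\le C\varepsilon_n$ and $p\varphi_\xi\le C(g_0+e)$;*
2. *for every subspace $E$ of $\mathbb L^2(\Omega',dx/g_0)$ of dimension at most $kN$,*
$$
\int_Zp^{N-1}\,\mathrm{Vol}'(\varphi_\xi T\mid E)\,dp\,d\xi\ge cL^{1/16}\varepsilon_n^N .
$$

*Proof.* Use the coordinates $A=2\Sigma^{-1}-I$ and $u=2\Sigma^{-1}\mu$, in which $(0,2I)$ is the origin. For $A\succ0$,

$$
\varphi_\xi^2/\varphi=\chi^2\,\mathfrak n,
$$

where $\mathfrak n$ is the $\mathcal N(A^{-1}u,A^{-1})$ density and $\chi=\chi(\xi)\ge1$.

Put $s=L^{1/8}$ and $q=\lfloor\sqrt s\rfloor$. For $q<j\le2q$, let $W_j$ be the ball of radius $s$ centred at $x_j=(3js,0,\dots,0)$. These balls are disjoint, and they lie in $\Omega'$ and in the cone of (2). Define

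$$
\Xi_j=\{\xi:\ I\preceq s^2A\preceq2I,\ A^{-1}u\in W_j\},\qquad Z=\Big\{(p,\xi):\xi\in\bigcup_j\Xi_j,\ 0<p\le\varepsilon_n/\chi\Big\}.
$$

On $\Xi_j$ we have $(A,u)=O(s^{-1/2})$, so $\Xi_j\subset K\setminus U$. Its Lebesgue measure is of order $s^{-d(d+2)}$.

On $Z$ we have $p\varphi_\xi\le\varepsilon_n\sqrt{\varphi\mathfrak n}\le\varphi+\mathfrak n/n$. The first inequality gives the bound on $H$. Outside $\Omega'=\{|x|\le s^2\}$, we have $\mathfrak n\le e^{-|x|^2/(8s^2)}$. So part (1) holds with $e=n^{-1}e^{-|x|^2/(8s^2)}\mathbf 1_{|x|>s^2}$.

For part (2), let $\xi\in\Xi_j$ and $F=\varphi_\xi\;a\cdot T((x-x_j)/s)$ with $a\in\mathbb R^N$. By (2) and rescaling, the norms of $F$ on $W_j$ and on $\Omega'$ satisfy

$$
c\chi|a|\le\|F\|_{W_j}\le\|F\|_{\Omega'}\le C\chi|a| .
$$

Sum the squared norms of an orthonormal basis of $E$ over the disjoint balls. For at least half of the indices $j$, every $F'\in E$ then satisfies $\|F'\|_{W_j}^2\le(2kN/q)\|F'\|_{\Omega'}^2$. For such $j$, taking $F'$ to be the projection of $F$ on $E$ gives

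$$
\mathrm{dist}(F,E)\ge\|F\|_{W_j}-\|F'\|_{W_j}\ge c\chi|a| .
$$

The passage from $T((x-x_j)/s)$ to $T(x)$ is triangular with determinant $s^{d(d+2)}$. Hence $\mathrm{Vol}'(\varphi_\xi T\mid E)\ge c\chi^Ns^{d(d+2)}$. After integration in $p$ and $\xi$, each of these $q/2$ indices contributes at least $c\varepsilon_n^N$. ∎

The next lemma is the main step. It moves some superfluous components into $Z$ and leaves the others where they are. The joint volume of those left in place then cancels from the comparison and never has to be evaluated.

**Lemma 3.6.** *Let $K$ be wide. There is $C_0$ such that*

$$
\nu(\tilde B(C_0\varepsilon_n))\ge cL^{(k-k_0)/16}\varepsilon_n^{kN}. \tag{8}
$$

*Moreover, let $1\le M_n=O(\sqrt{\log L})$ and let $Y=Y_n$ satisfy $v(Y)\le L^{1/32}\varepsilon_n^N$. Let $\mathcal A$ be the part of $\tilde B(M_n\varepsilon_n)$ where more than $k_0$ components are inner or belong to $Y$. Then*

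$$
\nu(\mathcal A)\le L^{-1/40}\,\nu(\tilde B(C_0\varepsilon_n)).
$$

*Proof.* Let $\mathcal G_j(\varepsilon)$ be the set of $j$-tuples of outer components whose sum $G$ satisfies $\|G\|_1\le\varepsilon$ and $H(G)\le\varepsilon$. Put

$$
V_j(\varepsilon)=\int_{\mathcal G_j(\varepsilon)}\prod_{i\le j}p_i^{N-1}\,\mathrm{Vol}_{g_0+G}(\varphi_{\xi_i}T:i\le j)\,dp\,d\xi .
$$

Let $V_j'$ be the same integral for $\varepsilon=\varepsilon_n$, with $g_0+G+e$ in place of $g_0+G$. Both equal one when $j=0$.

*Upper bound.* On $\mathcal A$, the number $j$ of outer components outside $Y$ is less than $k-k_0$. Keep them as one block in (3), and split the rest as in Lemma 3.4. At most $k-k_0-j$ outer components lie in $Y$, so

$$
\nu(\mathcal A)\le CM_n^{kN}\sum_{j<k-k_0}V_j(CM_n\varepsilon_n)\,\varepsilon_n^{(k-j)N}L^{(k-k_0-j)/32}. \tag{9}
$$

Multiplying the weights by $t=(CM_n)^{-2}$ maps $\mathcal G_j(CM_n\varepsilon_n)$ into $\mathcal G_j(\varepsilon_n)$ and increases $\mathrm{Vol}_{g_0+G}$. Therefore

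$$
V_j(CM_n\varepsilon_n)\le t^{-jN}V_j(\varepsilon_n). \tag{10}
$$

*Lower bound.* Take $j$ components in $\mathcal G_j(\varepsilon_n)$, with sum $G$. Add $k_0$ components whose weights and parameters are within $\varepsilon_n$ of the true ones, and then $k-k_0-j$ components in $Z$. By (7), the resulting mixture $g$ lies in $\tilde B(C_0\varepsilon_n)$ for a constant $C_0$. It satisfies $g\le C(g_0+G+e)$ on $\Omega$ and $g\le Cg_0$ on $\Omega'$.

Factor (4) into conditional volumes in this order.

- The first block has volume at least $c\,\mathrm{Vol}_{g_0+G+e}(\varphi_{\xi_i}T:i\le j)$.
- The second has conditional volume at least $c$. This follows from Lemma 3.2, applied to the closure of $K\setminus U$ and to the balls of radius $\delta/2$ around the $\xi_a^0$.
- Each remaining block has conditional volume at least $c\,\mathrm{Vol}'(\varphi_\xi T\mid E)$, where $E$ is spanned by the preceding blocks.

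Integrating from the last component backwards and using Lemma 3.5, we obtain

$$
\nu(\tilde B(C_0\varepsilon_n))\ge c\,V_j'\,\varepsilon_n^{(k-j)N}L^{(k-k_0-j)/16}. \tag{11}
$$

The case $j=0$ is (8).

*Comparison.* Let $j\ge1$. Let $\Gamma$ and $\Gamma'$ be the Gram matrices on $\Omega$ of the $p_i\varphi_{\xi_i}T$, $i\le j$, for the weights $1/(g_0+G)$ and $1/(g_0+G+e)$. On $\mathcal G_j(\varepsilon_n)$ their entries are at most $CL^2/n$. Since $p_i\varphi_{\xi_i}\le G$, corresponding entries differ by at most $CL^2\int e$. Hence

$$
\det\Gamma^{1/2}-\det\Gamma'^{1/2}\le L^C\exp(-cL^{1/4})\,\varepsilon_n^{jN}.
$$

The integrands of $V_j(\varepsilon_n)$ and $V_j'$ are these square roots divided by $\prod p_i$. Over the region where all $p_i\ge n^{-kN}$, integrating $\prod dp_i/p_i$ costs a factor $CL^j$. The remaining region contributes $O(n^{-kN})$, because the integrands are bounded, as in Lemma 2.1. Thus

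$$
V_j(\varepsilon_n)\le V_j'+L^{-k}\varepsilon_n^{jN}.
$$

Together with (8)–(11), this gives $\nu(\mathcal A)\le CM_n^CL^{-1/32}\nu(\tilde B(C_0\varepsilon_n))$. ∎

#### 3.1.4 Components with weight close to $n^{-1/2}$

Asymptotic normality requires the superfluous weights to be negligible at scale $n^{-1/2}$. We prove this under the following condition.

**(D)** Either $d=1$, or one true covariance strictly dominates all the others in the Loewner order. The case $k_0=1$ is included.

**Lemma 3.7.** *Assume (D). For small enough $\gamma>0$, the set*

$$
Y=\{(p,\xi):\ \xi\in K,\ L^{-\gamma}\varepsilon_n\le p\le L^\gamma\varepsilon_n,\ H(p\varphi_\xi)\le L^\gamma\varepsilon_n\}
$$

*satisfies $v(Y)\le L^{1/32}\varepsilon_n^N$.*

*Proof.* Put $w=\mathbf 1_\Omega\,\varphi_\xi^2/(g_0+p\varphi_\xi)$ and $R=L^{4\gamma}$, with $\gamma\le1/32$. On $Y$ we have $\int w\le R$. It suffices to show that, for each $p$ in the stated range,

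$$
\int_{\{\xi:\int w\le R\}}\det\Big(\int TT^\top w\Big)^{1/2}d\xi\le R^C, \tag{12}
$$

with an exponent $C$ that does not depend on $\gamma$.

*A dominant covariance.* In this case $g_0\asymp\varphi$. With $A$ and $u$ as in Lemma 3.5, we have $w\le C\exp(-x^\top Ax/2+u\cdot x)$, and a matching lower bound holds on $\Omega'$. Let $a$ be the smallest eigenvalue of $A$. The symmetry $x\mapsto-x$ gives

$$
R\ge c\int_{\Omega'}e^{-x^\top Ax/2}dx\ge c\min\{\max(a,0)^{-1/2},L^{1/4}\}.
$$

So $a\ge cR^{-2}$, and $w\le Ce^{-|x|}$ for $|x|\ge CR^2$. Every entry of the matrix in (12) is then at most $CR^9$, which proves (12).

*Dimension one.* The largest true variance is one, possibly with ties. There are constants $m_\pm$ such that, for $x\ge0$,

$$
g_0(\pm x)\asymp e^{-x^2/2+m_\pm x},\qquad (\varphi_\xi^2/g_0)(\pm x)\asymp e^{\ell_\pm(x)},\qquad \ell_\pm(x)=\tau x^2+u_\pm x .
$$

Here $\tau=\frac12-\Sigma^{-1}$ and $u_\pm=\pm2\mu/\Sigma-m_\pm$. The pair $(\tau,u_+)$ is a smooth coordinate system on $K$, and $u_++u_-$ is constant.

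Let $x_\pm\sim\sqrt{2L}$ solve $e^{-x^2/2+m_\pm x}=p^2$, and put $z_\pm=\ell_\pm(x_\pm)$. Work on one half-line, and write $\ell,u,z,x_*$ for the corresponding quantities. Since $w\asymp\min(\varphi_\xi^2/g_0,\varphi_\xi/p)$ on $\Omega$, we have $w\le Ce^\ell$ everywhere, and

$$
w\ge c\min(e^\ell,e^{\ell/2})\ \text{ on }[0,x_*],\qquad w\le Ce^{\ell/2-c\sqrt L(x-x_*)}\ \text{ beyond }x_* . \tag{13}
$$

The bound $\int w\le R$ yields a point $y\in(0,CR]$ with $\ell(y)\le-1$.

If $\tau\le0$, concavity gives $\ell(x)\le-x/y$ for $x\ge y$. Then $\int(1+x)^4w\le R^C$ on this half-line.

If $\tau>0$, then $u\le-c/R$, and we use the identity

$$
\ell(x)=z(x/x_*)^2+ux(1-x/x_*).
$$

When $z>0$, it gives $\ell\ge z/2-C$ on $[x_*-1,x_*]$. By (13), this forces $z\le\bar z:=4\log(CR)$. The identity now gives

$$
\ell(x)\le\bar z-cx/R\ \text{ on }[0,x_*/2],\qquad \ell(x)\le\bar z+z/4-c(x_*-x)/R\ \text{ on }[x_*/2,x_*].
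$$

Also $\tau\le C/\sqrt L$, so $\ell'\le C$ within $\Omega$. By (13), $w\le Ce^{z/2-(x-x_*)}$ beyond $x_*$.

In all cases, therefore, $w=w_0+w_++w_-$ with nonnegative terms satisfying

$$
\int(1+|x|)^4w_0\le R^C,\qquad \int(1+|x\mp x_\pm|)^4w_\pm\le R^Ct_\pm,\qquad t_\pm=e^{z_\pm/4}\mathbf 1_{z_\pm\le\bar z}.
$$

The determinant in (12) equals $\frac16\iiint\prod_{i<j}(y_i-y_j)^2\prod_iw(y_i)\,dy_i$. Expand this according to the decomposition of $w$. The three centres $0,x_+,-x_-$ are at distances of order $\sqrt L$, and $t_\pm\le CR$, so

$$
\det\Big(\int TT^\top w\Big)^{1/2}\le R^C\big(1+L\sqrt{t_+}+L\sqrt{t_-}+L^{3/2}\sqrt{t_+t_-}\big).
$$

Finally, $\partial z_\pm/\partial\tau\asymp L$, and the affine map $(\tau,u_+)\mapsto(z_+,z_-)$ has Jacobian of modulus $x_+^2x_-+x_-^2x_+\asymp L^{3/2}$. Since $\int_{-\infty}^{\bar z}e^{z/8}dz\le C\sqrt R$, changing variables cancels each power of $L$ and proves (12). ∎

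### 3.2 The posterior distribution

#### 3.2.1 From prior mass to posterior mass

Let $\Lambda(\theta)=\prod_{t\le n}(g_\theta/g_0)(X_t)$. We use the testing method of Ghosal et al. (2000) and the following result of Le Cam and Birgé (Ghosal and van der Vaart, 2017, Appendix D). If $h(g_0,g_1)\ge\varepsilon$, there is a test of $g_0$ against $\{g:h(g,g_1)\le\varepsilon/2\}$ with both error probabilities at most $e^{-cn\varepsilon^2}$, for a universal $c>0$.

**Lemma 3.8.**

1. *For nonrandom sets $A_n\subset B(C\varepsilon_n)$ of positive measure, $\Pi_n(A_n)\big/\int_{A_n}\Lambda\,d\Pi_n=O_P(1)$.*
2. *If $M_n$ is a large enough constant times $\sqrt{\log L}$, then $\int_{\Theta\setminus B(M_n\varepsilon_n)}\Lambda\,d\Pi_n=o_P(\varepsilon_n^D)$.*
3. *We have $\int\Lambda(J-J_n)\,d\theta=o_P(\varepsilon_n^D)$ and $\int\Lambda J\,d\theta=O_P(\lambda^C\varepsilon_n^D)$.*

*Proof.* (1) With probability tending to one, all observations lie in $\Omega$. There, $u=\sqrt{g_\theta/g_0}-1\ge-1/2$ by Lemma 3.3, so $\log\Lambda\ge2\sum_t(u-u^2)(X_t)$. With $h=h(g_\theta,g_0)$, we have $\mathbb Eu=-h^2/2$ and $\mathbb Eu^2=h^2$. Hence

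$$
\mathbb E\Big|\sum_t(u-u^2)(X_t)\Big|\le\sqrt n\,h+\tfrac32nh^2\le C .
$$

Jensen's inequality for the normalized restriction of $\Pi_n$ to $A_n$ gives the claim.

(2) Let $M\ge1$. For each $\varepsilon=2^jM\varepsilon_n\le n^{-1/3}$, test every cell of Lemma 3.4(3) that meets $B(2\varepsilon)\setminus B(\varepsilon)$. Since $h(g_\theta,g_{\theta'})^2\le C|\theta-\theta'|$, a further $n^C$ tests cover $\Theta\setminus B(n^{-1/3})$. Let $\mathcal E$ be the event that no test rejects. Then

$$
\mathbb P(\mathcal E^c)\le C\lambda^C\sum_{j\ge0}e^{-c4^jM^2}+o(1),
$$

and, by Fubini and Lemma 3.4(2),

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\Theta\setminus B(M\varepsilon_n)}\Lambda\,d\Pi_n\Big]\le C\lambda^C\varepsilon_n^D\sum_{j\ge0}(2^jM)^De^{-c4^jM^2}+Ce^{-cn^{1/3}}.
$$

Taking $M=M_n$ proves the claim.

(3) The first claim follows from Lemma 2.1 and $\mathbb E\Lambda=1$. For the second, add $\mathbb E\int_{B(M\varepsilon_n)}\Lambda\,d\Pi_n\le C\lambda^CM^D\varepsilon_n^D$ to the last display. Take for $M$ an arbitrarily large constant if $K$ is narrow, and $M=M_n$ otherwise. ∎

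#### 3.2.2 Emptying of the superfluous components

**Theorem 3.1.** *Let $K$ be wide, and let $d\ge1$ and $k>k_0$ be arbitrary. There is a constant $C$ such that the posterior probability of the following event tends to one in probability: after a permutation of the labels,*

$$
\sum_{a\le k_0}\big(|p_a-p_a^0|+|\xi_a-\xi_a^0|\big)+\sum_{i>k_0}p_i\le C\sqrt{\frac{\log\log n}{n}} .
$$

*Proof.* Put $B_0=B(2C_0\varepsilon_n)$. By (5) and (8), $\Pi_n(B_0)\ge c\varepsilon_n^D$. By Lemma 3.8, replacing $J$ by $J_n$ and restricting to $B(M_n\varepsilon_n)$ changes the posterior by $o_P(1)$ in total variation.

Let $A$ be the part of $B(M_n\varepsilon_n)$ with more than $k_0$ inner components. Apply Lemma 3.6 with $Y=\emptyset$ and $M_n+1$ in place of $M_n$. With (5), it gives

$$
\Pi_n(A)\le C\varepsilon_n^{-1}\nu(A^{\varepsilon_n})\le CL^{-1/40}\,\Pi_n(B_0).
$$

Since $\mathbb E\int_A\Lambda\,d\Pi_n=\Pi_n(A)$, Lemma 3.8(1) applied to $B_0$ shows that $A$ has posterior probability $o_P(1)$.

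On the rest of $B(M_n\varepsilon_n)$, each $U_a$ contains exactly one component. Lemma 3.3 bounds the outer weights and each $\|F_a\|_1$ by $CM_n\varepsilon_n$. By (6), the moments of $F_a$ of order at most two obey the same bound. Hence so do the errors in the weight, mean and covariance of the component in $U_a$. ∎

In particular, the mixing measure contracts at this rate in the Wasserstein distance $W_1$. Also, the number of weights above $n^{-1/2}\log n$ equals $k_0$ with posterior probability tending to one.

#### 3.2.3 Asymptotic normality

Let $\vartheta_0$ be the true parameter of the $k_0$-component model, and let $I_0$ be its Fisher information. It is nonsingular by linear independence. Put

$$
\Delta_n=n^{-1/2}I_0^{-1}\sum_{t\le n}\nabla_\vartheta\log g_{\vartheta}(X_t)\Big|_{\vartheta=\vartheta_0}.
$$

Given $\theta\in\Theta$, let $s(\theta)$ be the sum of the $k-k_0$ smallest weights. Let $\vartheta(\theta)$ consist of the other $k_0$ components, with their weights renormalized and their labels chosen to bring it closest to $\vartheta_0$.

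**Theorem 3.2.** *Let $K$ be wide and assume (D), which always holds when $d=1$. There is $\gamma>0$ such that, in probability,*

$$
\Pi\big(s(\theta)>n^{-1/2}(\log n)^{-\gamma}\mid\mathbf X\big)\to0
$$

*and*

$$
\Big\|\Pi\big(\sqrt n(\vartheta-\vartheta_0)\in\cdot\mid\mathbf X\big)-\mathcal N(\Delta_n,I_0^{-1})\Big\|_{\mathrm{TV}}\to0 .
$$

*Proof.* Take $Y$ from Lemma 3.7, with exponent $2\gamma$. Suppose $\theta\in B(M_n\varepsilon_n)$ has an outer weight above $2L^{-2\gamma}\varepsilon_n$. By Lemma 3.3, that component lies in $Y$, and it stays there when the weights are multiplied by a factor within $\varepsilon_n$ of one. We may therefore add all such $\theta$ to the set $A$ in the preceding proof and apply Lemma 3.6 with this $Y$. This proves the first claim.

By symmetry, we may let the first $k_0$ labels be the inner ones, in their true order. Write $\theta=(\vartheta,\zeta)$, where $\zeta$ collects the outer components, so that $g_\theta=(1-s)g_\vartheta+G$. The Jacobian of this change of variables depends only on $\zeta$. The posterior concentrates on the product set

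$$
\{|\vartheta-\vartheta_0|\le CM_n\varepsilon_n\}\times\{\zeta:\ \xi_i\notin U\text{ for }i>k_0,\ s\le L^{-\gamma}\varepsilon_n\}.
$$

We show that the prior and the likelihood both factorize on this set, uniformly.

*The prior.* On $\Omega$, the function $u=g_\vartheta/g_0-1$ satisfies $|u|\le CM_n\varepsilon_n(1+|x|^2)=o(1)$. So the norms used in (4) at $(\vartheta,\zeta)$ and at $(\vartheta_0,\zeta)$ agree up to a factor $1+o(1)$, and so do the volumes of the outer block. The vectors of the inner block have bounded norms and change by $o(1)$. By Lemma 3.2, their conditional volume given the outer block is at least $c$. Therefore

$$
J_n(\vartheta,\zeta)=(1+o(1))\,J_n(\vartheta_0,\zeta).
$$

*The likelihood.* Put $g_*=(1-s)g_0+G$ and $\varrho=G/g_*$, so that $0\le\varrho\le\min(1,2s\bar\varphi/g_0)$. Then $g_\theta=g_*\{1+(1-\varrho)u\}$. When all observations lie in $\Omega$,

$$
\Big|\sum_t\log\frac{g_\theta}{g_*}(X_t)-\sum_t\log\frac{g_\vartheta}{g_0}(X_t)\Big|\le2\sum_t(\varrho|u|)(X_t)\le\frac{CM_nL^{-\gamma}}{n}\sum_t\frac{\bar\varphi(X_t)}{g_0(X_t)}(1+|X_t|^2).
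$$

The last expression does not depend on $\theta$, and its expectation is $O(M_nL^{-\gamma})=o(1)$.

Integrating out $\zeta$, the posterior of $\vartheta$ is within $o_P(1)$, in total variation, of the law with density proportional to $\prod_tg_\vartheta(X_t)$ on the ball $|\vartheta-\vartheta_0|\le CM_n\varepsilon_n$.

On a small fixed compact neighbourhood of $\vartheta_0$, the $k_0$-component model is identifiable and differentiable in quadratic mean, with nonsingular information. With a uniform prior there, the posterior of $\sqrt n(\vartheta-\vartheta_0)$ approaches $\mathcal N(\Delta_n,I_0^{-1})$ in total variation (van der Vaart, 1998, Theorem 10.1). Since $M_n\to\infty$, restriction to the smaller ball does not change this limit. ∎

Credible intervals for the true weights, means and covariances thus have asymptotically exact coverage and the efficient length, whatever the fixed value of $k>k_0$.

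## 4. Merging under a narrow truncation

A narrow truncation removes the components of Lemma 3.5. We show that merging can then carry as much Jeffreys mass as emptying. This requires a family of colliding components in which every parameter is visible at the leading order of the perturbation. Three components suffice when $d\ge3$.

Consider a probability space with three points, positive probabilities $q_i$ and expectation $\mathsf E$. Let $\ell$ be a centred random linear form on $\mathbb R^d$ whose values span a plane. Let $Q$ be a centred random quadratic form. The triples $(q,\ell,Q)$ satisfying

$$
3\,\mathsf E[\ell Q]=2\,\mathsf E[\ell^3] \tag{14}
$$

form a smooth manifold $\mathcal Z$, which is parametrized in the next proof.

**Lemma 4.1.** *Let $d\ge3$. The map from $\mathcal Z$ to quartic forms given by $\kappa=3\,\mathsf E[Q^2]-2\,\mathsf E[\ell^4]$ has injective differential at some point where all $q_i>1/4$.*

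*Proof.* Choose an orthonormal basis $(1,e_1,e_2)$ of the functions on the three points. Write $\ell=x_1e_1+x_2e_2$ and $Q=Q_1e_1+Q_2e_2$, where $x_1,x_2$ are independent linear forms in $t\in\mathbb R^d$. Let $S(x)=\mathsf E[\ell^3]$, a binary cubic. By Euler's identity, the solutions of (14) are

$$
(Q_1,Q_2)=\tfrac29\nabla S+y\,(-x_2,x_1),
$$

where $y$ is an arbitrary linear form in $t$.

Use polar coordinates $(r,\omega)$ for $x$. Parseval's identity for $\ell^2$ gives $\mathsf E[\ell^4]=r^4+|\nabla S|^2/9$. Hence

$$
\kappa=3r^2y^2+\tfrac43\,y\,\partial_\omega S-\tfrac2{27}|\nabla S|^2-2r^4 . \tag{15}
$$

Write $S=r^3\sigma(\omega)$, with $\sigma=\mathrm{Re}(\alpha e^{3i\omega}+\beta e^{i\omega})$ and $\alpha,\beta\in\mathbb C$. Completing the square gives

$$
\kappa=3r^2\big(y+\tfrac29r\sigma'\big)^2-\tfrac29r^4\big(9+\sigma'^2+3\sigma^2\big), \tag{16}
$$

where

$$
9+\sigma'^2+3\sigma^2=9+6|\alpha|^2+2|\beta|^2+\mathrm{Re}\big\{(6\alpha\bar\beta+\beta^2)e^{2i\omega}-3\alpha^2e^{6i\omega}\big\}. \tag{17}
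$$

As base point, take $q_i=1/3$ and $(e_1,e_2)(j)=\sqrt2\,(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$, so that $\alpha=2^{-1/2}$ and $\beta=0$. Take $x_1,x_2,y$ linearly independent, which is possible because $d\ge3$. We show that $\kappa$ is injective near this point. Suppose that two nearby points, the second marked with tildes, have the same $\kappa$.

*The plane.* By (15), the gradient of $\kappa$ vanishes on $V=\{x=0\}$. Near a point of $V$ with $y=1$, we have $\nabla_x\kappa=6y^2x+O(r^2)$, uniformly in the parameters, so there are no other critical points nearby. The subspace $\tilde V$ is close to $V$ and also consists of critical points. Hence $\tilde V=V$.

*The scale and the cubic.* For $v\in V$, the polynomial $a\mapsto\kappa(t+av)$ has quadratic coefficient $3y(v)^2r(t)^2$. So $\tilde r$ is proportional to $r$. After a small rotation of $(\tilde e_1,\tilde e_2)$, we have $\tilde x=\tau^{1/4}x$ with $\tau$ near one.

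The minimum of $\kappa$ on $t+V$ is the second term of (16). By (17), the map

$$
(\tau,\alpha,\beta)\mapsto\tau\big(9+6|\alpha|^2+2|\beta|^2,\ 6\alpha\bar\beta+\beta^2,\ \alpha^2\big)
$$

therefore takes the same value at $(1,\alpha,\beta)$ and at $(\tau,\tilde\alpha,\tilde\beta)$. Its differential at $(1,2^{-1/2},0)$ is

$$
\big(12\,d\tau+6\sqrt2\,\mathrm{Re}\,d\alpha,\ \ 3\sqrt2\,d\bar\beta,\ \ \tfrac12d\tau+\sqrt2\,d\alpha\big),
$$

which is invertible. Thus $\tau=1$ and $\tilde S=S$.

*The remaining parameters.* The coefficients of $S$ are the third moments of $(e_1,e_2)$. They determine the matrices of multiplication by $e_1$ and $e_2$ in the basis $(1,e_1,e_2)$. The joint eigenvalues of these matrices are the three values of $(e_1,e_2)$, and $q$ gives the barycentric coordinates of the origin. Proximity to the base point fixes the labels. Finally, (16) determines $y$, the sign of the square root being fixed by proximity as well.

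By the constant rank theorem, an injective smooth map has injective differential on a nonempty open set. ∎

**Theorem 4.1.**

1. *If $K$ is narrow, then $1/\Pi(s(\theta)\ge n^{-1/2}\mid\mathbf X)=O_P(1)$.*
2. *Let $d\ge3$ and $k\ge k_0+2$, and let $\mathcal M$ be the event that at least $k_0+2$ weights exceed $\frac14\min_ap_a^0$. If $K$ is narrow, then $1/\Pi(\mathcal M\mid\mathbf X)=O_P(1)$. For every $K$, we have $1/\Pi(\mathcal M\mid\mathbf X)=O_P((\log n)^C)$.*

*Proof.* Write $\varepsilon=\varepsilon_n$. We construct smooth injective maps $z\mapsto\theta_\varepsilon(z)$ from a fixed compact box of $\mathbb R^{kN}$ into the unnormalized parameter space such that

$$
\varepsilon^{-1}(g_{\theta_\varepsilon(z)}-g_0)\to\Psi(z)\quad\text{in }C^1,\text{ with values in }\mathbb L^2(1/g_0), \tag{18}
$$

where $\Psi$ has injective differential.

Given such maps, the image of the box lies in $\tilde B(C\varepsilon)$. Its $\nu$-measure is at least $c\varepsilon^{kN}$, because $J_n$ is the volume spanned by the partial derivatives of $g$, and the derivatives of $\Psi$ constructed below remain independent on the unit ball. By (5), normalizing the weights gives a set $A_n\subset B(C\varepsilon)$ with $\Pi_n(A_n)\ge c\varepsilon^D$. Parts (1) and (3) of Lemma 3.8 then give

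$$
1/\Pi(A_n\mid\mathbf X)=O_P(\lambda^C).
$$

It remains to construct the maps so that $A_n$ lies in the required event.

(1) Perturb the weight and parameters of each true component by $\varepsilon$ times $N$ free coordinates. Give each extra component a weight $\varepsilon w_i$ with $w_i\in[2,3]$. Let their parameters range over disjoint small boxes near $(0,I)$ that contain no $\xi_a^0$. Then (18) holds, and linear independence makes the differential injective. On $A_n$ we have $s(\theta)\ge\varepsilon$.

(2) In this construction, replace the first true component and two extra ones by a triple, as follows. Let $(q,\ell,Q)$ range over a small coordinate box around the point of Lemma 4.1. Write $\ell_i(t)=u_i\cdot t$, and identify quadratic forms with symmetric matrices.

In the space of centred random quadratic forms, choose a complement to the kernel of $Q'\mapsto\mathsf E[\ell Q']$, depending smoothly on $(q,\ell)$. Let $Q'$ range over a box in this complement. Let $v=(v_0,v_1,v_2)$, consisting of a scalar, a vector and a symmetric matrix, also range over a box. With $\rho=\varepsilon^{1/4}$, set

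$$
p_i=(p_1^0+\varepsilon v_0)q_i,\qquad \mu_i=\varepsilon v_1+\rho u_i,\qquad \Sigma_i=I+\varepsilon v_2+\rho^2(Q_i+\rho Q_i'-u_iu_i^\top).
$$

There are $N+2+2d+d(d+1)=3N$ coordinates. The map is injective: the mass, mean and covariance of the triple determine $v$, after which $q$, $\ell$, $Q$ and $Q'$ are determined in turn.

Let $F=\sum_{i\le3}p_i\varphi_{\xi_i}-p_1^0\varphi$. Then

$$
\int F(x)e^{t\cdot x-|t|^2/2}dx=(p_1^0+\varepsilon v_0)\,e^{\varepsilon(v_1\cdot t+t^\top v_2t/2)}\,\mathsf E\,e^{\rho\ell+\rho^2(Q+\rho Q'-\ell^2)/2}-p_1^0 .
$$

The terms of order $\rho$, $\rho^2$ and $\rho^3$ vanish, by centring and (14). The coefficient of $\rho^4$ is

$$
v_0+p_1^0\Big(v_1\cdot t+\tfrac12t^\top v_2t+\tfrac12\mathsf E[\ell Q']+\tfrac1{24}\kappa\Big). \tag{19}
$$

Near $\rho=0$, $F$ is a smooth function of $\rho$ and the coordinates, with values in $\mathbb L^2(1/\varphi)$. Hence $F/\rho^4$ converges in $C^1$ to the polynomial multiple of $\varphi$ whose transform is (19).

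The differential of (19) is injective. Its quartic part determines the variation of $(q,\ell,Q)$, by Lemma 4.1. Its cubic part then determines that of $Q'$, and the lower terms determine that of $v$. The derivatives for the other $k-3$ components involve other Gaussians, so (18) holds with injective differential. Since $q_i>1/4$, we have $A_n\subset\mathcal M$. ∎

Thus, for a narrow truncation, the weight bound of Theorem 3.2 always fails, and Theorem 3.1 fails when $d\ge3$ and $k\ge k_0+2$. In the latter case, the posterior gives nonvanishing probability to three substantial components whose means are at distances of order $n^{-1/8}$ from one true mean.

## 5. Conclusion

Under any sufficiently large truncation, the joint Jeffreys prior is conservative in the number of Gaussian components, in every dimension and without tuning. For univariate mixtures, the inference on the true components is asymptotically the same as if their number were known. Both properties come from components of small weight and large variance, so a truncation that excludes these components can be harmful.

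These results are asymptotic and hold for a fixed true mixture. Theorem 4.1 shows that when $d\ge3$ and $k\ge k_0+2$, the probability of merging decays no faster than a power of $\log n$. We have not determined whether Theorem 3.2 holds without condition (D). Nor have we settled emptying for narrow truncations when $d\le2$ or $k=k_0+1$.

## References

Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. B* 73, 629–662.

Diebolt, J. and Robert, C. P. (1994). Estimation of finite mixture distributions through Bayesian sampling. *J. R. Stat. Soc. B* 56, 363–375.

Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* 366, 1047–1072.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

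Grazian, C. and Robert, C. P. (2015). Jeffreys priors for mixture estimation. arXiv:1511.03145.

Grazian, C. and Robert, C. P. (2018). Jeffreys priors for mixture estimation: properties and alternatives. *Comput. Statist. Data Anal.* 121, 149–163. arXiv:1706.02563.

Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli* 27, 2159–2188.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44, 2726–2755.

Le, D., Pham, T., Rinaldo, A. and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

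Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

Pham, T. M., Le, D. and Ho, N. (2026). Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73, 689–710.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wasserman, L. (2000). Asymptotic inference for mixture models using data-dependent priors. *J. R. Stat. Soc. B* 62, 159–180.

Watanabe, S. (2000). Algebraic information geometry for learning machines with singularities. *Advances in Neural Information Processing Systems* 13.

Yomdin, Y. (2014). Bautin ideals and Taylor domination. *Publ. Mat.* 58 (S1), 529–541.
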